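# THE SPONTANEOUS LAZY REGIME: HOW QUADRATIC NETWORKS LOSE GENERALIZATION IN CONTINUAL LEARNING, AND WHICH NORMS PREVENT IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network trained on many tasks may keep fitting its training data while its test performance decays. A recent explanation is that it enters the lazy (kernel) regime, but the supporting theorem assumes that the weights are already large. We prove that continual training can create this regime by itself. We study two-layer networks with centered quadratic activations, fixed output signs, width at least $2d$ and small full-rank initialization. Each of $K\le\mathrm{poly}(d)$ tasks supplies $n$ fresh Gaussian inputs in $\mathbb R^d$, on which we run gradient flow with the Huber loss for polylogarithmic time. All results are averages over tasks, and thresholds hold up to logarithmic factors.

If $d\ll n\ll d\min\{K,\sqrt d\}$, then for any labels with bounded second moment, the network fits its data while following its linearized dynamics. For rank-one teachers with random signs, it then generalizes no better than the zero predictor, although a fresh network needs only about $d$ samples. The threshold is sharp.

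We also determine the effect of constraining the weights to a Schatten-$p$ ball. No ball with $p\ge4$ that can represent the teacher prevents the failure, and this includes spectral norm balls. For $2\le p\le4$, a ball of polylogarithmic radius, combined with a tiny floor on the singular values, brings the long-run threshold to $d^{2-2/p}$.

## 1 INTRODUCTION

Neural networks often become worse learners as they are trained on more tasks (Dohare et al., 2024). In one form of this problem, *loss of generalization*, optimization still succeeds but test error is far worse than that of a fresh network (Ash & Adams, 2020).

Anonymous (2026) propose that continual training inflates spectral norms, that large spectral norms make training lazy in the sense of Chizat et al. (2019), and that laziness destroys generalization. They prove the middle step: a network initialized with large singular values follows its linearization over a time window that shrinks as those values grow. This leaves three questions open. Does a network that starts out learning features actually become lazy? How many samples does this cost? Is the spectral norm what must be controlled?

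We answer all three for quadratic networks, a standard model of feature learning. The answers are governed by the quantity
$$n_\star=d\,\min\{K,\ \sqrt d,\ \rho\},\tag{1}$$
where $K$ is the number of tasks and $\rho$ is the largest squared Frobenius norm that the constraint allows. Without a constraint, $\rho=\infty$.

In the setting of §2.1, with polylogarithmic training time and on average over tasks, our contributions are as follows.

- We prove that with $d\ll n\ll n_\star$ samples per task, training becomes lazy and still fits the data. The weights start small, nothing is reset, and the labels need only have bounded second moment. For sign-symmetric teachers, nothing useful is learned (Theorem 1).
- We prove that with $n\gg n_\star$, teachers of bounded nuclear norm are learned. Under a constraint, this needs a sufficiently large polylogarithmic radius and a singular value floor (Theorem 2). Without a constraint, sample complexity therefore grows linearly with the network's age, from $d$ to $d^{3/2}$.
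- We identify Schatten-4 as the critical norm. At polylogarithmic radius, constraints with $p<4$ lower the exponent, while those with $p\ge4$ do not (Corollary 3).

To our knowledge, this is the first proof that gradient flow on a stationary task stream takes a nonlinear network from feature learning to lazy training. Appendix A discusses related work.

## 2 THE SPONTANEOUS LAZY REGIME

### 2.1 Setup and Notation

We write $\|\cdot\|_p$ for the Schatten-$p$ norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $a,b\in\mathbb R^n$, let $\langle a,b\rangle_n=\frac1n\sum_i a_ib_i$ and $|a|_n^2=\langle a,a\rangle_n$. The letters $C,c$ denote absolute positive constants.

**Network Formulation.** Let $d$ be even and $m\ge d$. The parameters are $\theta=(U,V)$, where $U,V\in\mathbb R^{d\times m}$ hold the neurons with positive and negative output sign. A neuron $u$ computes $(u^\top x)^2-\|u\|^2$, so
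$$f_\theta(x)=\langle A(x),M(\theta)\rangle,\qquad A(x)=xx^\top-I,\qquad M(\theta)=UU^\top-VV^\top.$$
The training loss is $\hat{\mathcal L}(\theta)=\frac1n\sum_i\ell(f_\theta(x_i)-y_i)$. Here $\ell$ is the Huber loss, equal to $e^2/2$ for $|e|\le1$ and to $|e|-1/2$ otherwise.

**Assumption 1** (Small initialization). Before the first task, $\theta$ is fixed, $\|\theta\|_F\le1$, and $\sigma_d(U),\sigma_d(V)\ge\alpha>0$.

For example, Gaussian entries of variance $1/(4md)$ with $m\ge2d$ satisfy this with high probability, with $\alpha\asymp d^{-1/2}$. Smaller scales are also allowed.

**Assumption 2** (Fresh inputs). Each task has $n$ i.i.d. inputs $x_i\sim\mathcal N(0,I_d)$, independent of the past. The labels satisfy $\mathbb E|y|_n^2\le2$, and may otherwise depend arbitrarily on the inputs and the past.

**Assumption 3** (Teachers). Before a task's inputs are drawn, a symmetric matrix $M^\star$ with $\|M^\star\|_1\le1$ is chosen, and $y_i=\langle A(x_i),M^\star\rangle$.

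Assumption 3 is needed only for statements about the test loss $\mathcal L(\theta)=\mathbb E_x\,\ell(\langle A(x),M(\theta)-M^\star\rangle)$. We call the teachers *sign-symmetric* if $M^\star$ and $-M^\star$ have the same law given the earlier tasks. An example is $M^\star=\pm vv^\top$, with a unit vector $v$ and an independent fair sign.

**Constraints and Gradient Flow Dynamics.** Fix $p\in[2,\infty]$ and $R\in[1,\infty]$, and require $\|U\|_p,\|V\|_p\le R$. The case $R=\infty$ is unconstrained training, and a radius below 1 could not represent $\pm vv^\top$. The quantity $\rho$ in (1) is
$$\rho=R^2d^{1-2/p}.$$
Each task starts from the weights left by the previous one. For time $T\ge1$, it runs the projected gradient flow
$$\dot\theta_t=-\tfrac12\nabla\hat{\mathcal L}(\theta_t)-\nu_t,\tag{2}$$
where $\nu_t$ lies in the normal cone of the constraint set at $\theta_t$. This has a unique Lipschitz solution (Brézis, 1973).

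The subscript 0 always refers to the start of the current task. We let $\bar\theta_t$ be the same flow for the linearized model $\bar f_\theta=f_{\theta_0}+\langle\nabla f_{\theta_0},\theta-\theta_0\rangle$, with $\bar\theta_0=\theta_0$.

**Optional Floor.** A constraint may drive small singular values toward zero. To counter this, we allow a *floor*. After task $k$, it replaces each of the $d$ singular values $\sigma$ of $U$ and of $V$ by
$$\sqrt{(1-\mu_k)\sigma^2+\mu_k/d},\qquad \mu_k=\frac1{4k^2(1+\|\theta\|_F^2)}.$$

Finally, $\bar{\mathbb E}$ denotes expectation together with the average over tasks $1,\dots,K$, and $\Lambda=\log(dKT/\alpha)$.

### 2.2 Continual Training Becomes Lazy

**Theorem 1** (Spontaneous laziness). *Suppose Assumptions 1 and 2 hold. Take any $p$ and $R$ as above, with or without the floor, and suppose that*
$$\varepsilon:=\sqrt{\frac{\Lambda n}{dK}}+\frac{n}{d\min\{\sqrt d,\rho\}}+T^{3/2}\Big(\frac dn\Big)^{1/4}\le1.$$
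*Then, with the convention $0/0=0$,*
$$\bar{\mathbb E}\,\hat{\mathcal L}(\theta_T)\le C\varepsilon/T,\tag{3}$$
$$\bar{\mathbb E}\sup_{t\le T}\|\theta_t-\theta_0\|_F^2\le C\Lambda\varepsilon,\tag{4}$$
$$\bar{\mathbb E}\,\frac{\sup_{t\le T}\|\theta_t-\bar\theta_t\|_F}{\sup_{t\le T}\|\theta_t-\theta_0\|_F}\le C\sqrt{T\Lambda\varepsilon}.\tag{5}$$
*If Assumption 3 also holds with sign-symmetric teachers, then*
$$\bar{\mathbb E}\inf_{t\le T}\mathcal L(\theta_t)\ge\bar{\mathbb E}\,\mathcal L(0)-C\sqrt{T\varepsilon}.\tag{6}$$

By (3), the network remains trainable. By (4) and (5), the weights barely move, and the linearized flow predicts their motion with small relative error throughout the task. By (6), even the best stopping time gives essentially no improvement over predicting zero. None of these bounds depends on the width, and (3) and (6) remain informative as $K\to\infty$. The proof is in Appendix C.

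### 2.3 Fitting Fresh Data Expands Volume

Without constraints, a task multiplies $U$ by a matrix $g$ and $V$ by $g^{-\top}$. Let $s$ measure the time integral of the loss derivatives on the $n$ examples.

Because the inputs are random, these two maps stretch half-dimensional subspaces. They add about $s^2d^2/n$ to the total log-volume. The loss derivatives adapt to the inputs, but to first order they can cancel only about $s\sqrt d$ of this gain. Since the weights grow at most polynomially in $K$, the average gain must be small in the long run. This forces $s\lesssim n/d^{3/2}$, up to a higher-order error.

Homogeneity then bounds the average time integral of the training loss by $O(s)$. The network therefore fits its data quickly, before its features have time to change.

## 3 WHICH NORM SHOULD BE CONSTRAINED?

### 3.1 A Matching Guarantee

**Theorem 2** (Continual generalization). *Suppose Assumptions 1–3 hold, and that either*

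*(a) $R=\infty$ and no floor is used, or*

*(b) $R^2\ge T$ and the floor is used.*

*If $\zeta:=(\Lambda^4/T)^{1/6}+T\sqrt{n_\star/n}\le c$, then $\bar{\mathbb E}\,\mathcal L(\theta_T)\le C\zeta$. In case (a), $\Lambda$ may be replaced by $\log(dT/\alpha)$.*

The proof is in Appendix D. Taking $K=1$ shows that a fresh network learns from $d\,\mathrm{polylog}(d)$ samples, so the failure in (6) is caused by earlier training.

**Corollary 3** (Sharp threshold). *In either case of Theorem 2, let $d\to\infty$ with $T=\log^5d$ and $K,1/\alpha\le d^{O(1)}$. Let the teachers be $\pm v_kv_k^\top$, with unit vectors $v_k$ and independent fair signs.*

1. *If $n\ge n_\star\log^{11}d$, the average test loss tends to zero.*
2. *If $d\log^{55}d\le n\le n_\star/\log^{14}d$, the left sides of (3)–(5) tend to zero. The average test loss is then at least $\mathbb E\,\ell(\xi^2-1)-o(1)$, where $\xi\sim\mathcal N(0,1)$.*

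*Proof.* Here $\Lambda=O(\log d)$. Substitution gives $\zeta\to0$ in the first case and $T\Lambda\varepsilon\to0$ in the second. □

We have not optimized the logarithmic factors.

### 3.2 Is the Spectral Norm the Cause?

| Constraint | Samples needed per task |
|---|---|
| None | $d^{3/2}$ |
| Spectral ball, or Schatten-$p$ ball with $p\ge4$ | $d^{3/2}$ |
| Schatten-$p$ ball with $2<p<4$ | $d^{2-2/p}$ |
| Frobenius ball | $d$ |

Table 1: The thresholds of Corollary 3 for $K\ge\sqrt d$, up to logarithms. The constrained rows use $R^2=T$ and the floor.

In this model, a large spectral norm is not necessary for laziness. Theorem 1 applies with $p=\infty$ and $R=1$, and gives the same bounds as for unconstrained training. The reason is that a spectral ball leaves room for many small singular values. A Frobenius ball limits their total squared mass.

This does not contradict the experiments of Anonymous (2026), which use other architectures and optimizers. It confirms their lazy-regime explanation in a model that can be analyzed completely, and shows that spectral constraints are not a general remedy.

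## 4 CONCLUSION

For quadratic networks, fitting fresh data is enough to cause lazy training and loss of generalization. The sample cost is given by (1), and a Schatten constraint enters it only through its Frobenius radius.

Our results are averages over tasks and assume a finite training time per task. They rely on quadratic activations, Gaussian inputs, gradient flow and a loss with bounded derivative. The squared loss, ReLU networks and optimizers such as Muon remain open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been independently refereed and reports no experiments.

# Appendices

## A OTHER WORKS

**Theory of plasticity.** Kim & Ghasemi (2026) compute plasticity loss for linear models and for networks assumed to be in the kernel regime. They leave feature learning open. Shin et al. (2024) explain the harm of warm starts in a discrete abstraction of training. Joudaki et al. (2025) study sets that trap the dynamics, and Zhao et al. (2026) prove a failure of warm-started finite-batch SGD. Schliserman et al. (2026) study convergence and forgetting in homogeneous networks. Our floor is similar in spirit to the singular value clipping of Kastner et al. (2026).

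**Lazy and rich training.** Woodworth et al. (2020) show how the initialization scale selects the regime on one task. Low-rank recovery from small initialization is due to Li et al. (2018) and Stöger & Soltanolkotabi (2021), so we claim no novelty for that phenomenon at $K=1$. Lippl & Lindsey (2024) and Declèves et al. (2026) analyze fine-tuning in diagonal networks through a convex implicit bias. That approach rests on commuting dynamics (Li et al., 2022), which we do not have.

**Techniques.** Volume growth in random matrix products goes back to Furstenberg (1963); see also Newman (1986). Lemma 7 is a quantitative version in which the coefficients may depend on the random matrices. The homogeneity identity and conservation law in Lemma 6 are standard (Lyu & Li, 2020; Du et al., 2018). So is the use of nuclear-norm Rademacher bounds for quadratic networks (Du & Lee, 2018).

## B PRELIMINARIES

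### B.1 Conventions

The hypotheses of either theorem imply $n\ge d$. Put $\beta=\sqrt{d/n}$ and $h=d/2$. Assumption 1 gives $2d\alpha^2\le1$, so $\Lambda\ge\log(dT/\alpha)\ge1$. We write $\mathbb E_0$ for expectation given everything determined before the current task's inputs are drawn. Both losses are also viewed as functions of $M$.

Within a task, define
$$\mathcal G(r)=\frac1n\sum_ir_iA(x_i),\qquad r_{t,i}=\ell'(f_{\theta_t}(x_i)-y_i),\qquad G_t=\mathcal G(r_t),$$
$$z=\int_0^Tr_t\,dt,\qquad J=\int_0^T\hat{\mathcal L}(\theta_t)\,dt,\qquad w_t=\langle\nu_t,\theta_t\rangle\ge0,\qquad D=\int_0^Tw_t\,dt.$$
Thus $\frac12\nabla\hat{\mathcal L}=(GU,-GV)$. Let $N=\|\theta\|_F^2$, $S=UU^\top+VV^\top$ and $\delta=\sup_t\|\theta_t-\theta_0\|_F$.

The Huber loss satisfies $|\ell'|\le1$, $(\ell')^2\le2\ell$ and $|e|-\frac12\le\ell(e)\le e\ell'(e)$. It also satisfies
$$(\ell'(a)-\ell'(b))^2\le(\ell'(a)-\ell'(b))(a-b).\tag{7}$$

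For symmetric $M$ and $q=\langle A(x),M\rangle$, we have $\mathbb Eq^2=2\|M\|_F^2$. Gaussian hypercontractivity gives $\|q\|_{L^4}\le3\|q\|_{L^2}$, and hence $\mathbb E|q|\ge\|q\|_{L^2}/9$. Under Assumption 3, it follows that
$$|\mathcal L(M)-\mathcal L(M')|\le\sqrt2\|M-M'\|_F,\qquad\|M\|_F\le C(1+\mathcal L(M)).\tag{8}$$

We use the following standard facts (Vershynin, 2018; Ledoux & Talagrand, 1991; Tropp, 2012).

- **(F1)** A standard Gaussian $j\times d$ matrix has norm above $\sqrt j+\sqrt d+u$ with probability at most $e^{-u^2/2}$. For $j,d\le n$, we have $\mathbb E\|\sum_{i\le j}A(x_i)\|^2\le Cnd$. Hence $\mathbb E\|\mathcal G(r)\|^2\le C\beta^2$ for each fixed sign vector $r$.
- **(F2)** A standard Gaussian vector is farther than $u$ from a set of probability at least $1/2$ with probability at most $e^{-u^2/2}$.
- **(F3)** Let $Y_a$ be independent $n\times n$ matrices with $0\preceq Y_a\preceq LI$ and $\sum_a\mathbb EY_a\succeq\lambda I$. Then $\sum_aY_a\succeq\lambda I/2$, except with probability at most $ne^{-\lambda/(8L)}$.
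- **(F4)** Let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, let $\epsilon_i$ be independent signs, and let $\mathcal A\subset\mathbb R^n$ be bounded. Then $\mathbb E\sup_{a\in\mathcal A}|\sum_i\epsilon_i\varphi_i(a_i)|^2\le4\,\mathbb E\sup_{a\in\mathcal A}|\sum_i\epsilon_ia_i|^2$.

### B.2 The Random Inputs

The next two lemmas hold for all coefficient vectors simultaneously. This lets us apply them to coefficients that depend on the data.

**Lemma 4** (Size of the gradient). *There is a function $\Gamma\ge1$ of the inputs, with $\mathbb E\Gamma^6\le C$, such that for all $r\in[-1,1]^n$,*
$$\|\mathcal G(r)\|\le\Gamma(|r|_n+\beta^2)\le2\Gamma,\qquad\|\mathcal G(r)\|_3\le\Gamma(d^{1/3}\beta+1).$$

*Proof.* It suffices to prove each bound with $C(1+u^2)$ in place of $\Gamma$, outside an event of probability $e^{-u^2/2}$. Let $X$ have rows $x_i^\top$, and let $X_{\mathcal I}$ consist of the rows in $\mathcal I$.

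*Spectral norm.* Apply (F1) to each set $\mathcal I$ of size $j$, with deviation $2\sqrt{j\log(en/j)}+u$. The total failure probability is at most $\sum_{j\ge1}e^{-j}e^{-u^2/2}\le e^{-u^2/2}$. Outside this event, every $\mathcal I$ satisfies
$$\tfrac1n\|X_{\mathcal I}\|^2\le C(1+u^2)\big(\beta^2+(|\mathcal I|/n)^{3/4}\big).$$
Let $\mathcal I_\lambda=\{i:|r_i|>\lambda\}$, so that $|\mathcal I_\lambda|/n\le\min\{1,|r|_n^2/\lambda^2\}$. Then
$$\|\mathcal G(r)\|\le|r|_n+\int_0^1\tfrac1n\|X_{\mathcal I_\lambda}\|^2\,d\lambda\le C(1+u^2)(|r|_n+\beta^2).$$

*Schatten-3 norm.* By convexity, it suffices to treat sign vectors $r$. By (F1), the set of input matrices $X'$ with $\|X'\|\le C\sqrt n$ and $\|\mathcal G_{X'}(r)\|\le C\beta$ has probability at least $1/2$.

Apply (F2) and a union bound over the $2^n$ sign vectors. Except with probability $e^{-u^2/2}$, every $r$ admits such an $X'$ with $\|X-X'\|_F\le(2+u)\sqrt n$. For this $X'$,
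$$\|\mathcal G_X(r)-\mathcal G_{X'}(r)\|_F\le\tfrac1n(2\|X'\|+\|X-X'\|_F)\|X-X'\|_F\le C(1+u^2).$$
Since $\|\mathcal G_{X'}(r)\|_3\le Cd^{1/3}\beta$, the claim follows. □

**Lemma 5** (Off-diagonal mass). *Let $d\le n\le d^{3/2}$, and let $\Pi$ be a fixed orthogonal projector of rank $h$. With probability at least $1-C/d$,*
$$\|\Pi\,\mathcal G(v)\,\Pi^\perp\|_F^2\ge\frac{d^2}{32n}|v|_n^2\qquad\text{for all }v\in\mathbb R^n.$$

*Proof.* We may assume $d$ is large. In a basis adapted to $\Pi$, write $x_i=(p_i,q_i)$, with independent standard Gaussian $p_i,q_i\in\mathbb R^h$. Let $Q$ have rows $q_i^\top$, and let $P_a=\mathrm{diag}(p_{1a},\dots,p_{na})$. Then
$$n^2\|\Pi\mathcal G(v)\Pi^\perp\|_F^2=\Big\|\sum_iv_ip_iq_i^\top\Big\|_F^2=v^\top\Big(\sum_{a=1}^hP_aQQ^\top P_a\Big)v.$$
Except with probability $Cne^{-cd}$, we have $\|Q\|^2\le9n$ and $\min_i\|q_i\|^2\ge h/2$. Condition on such a $Q$.

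Replace by zero every $p_{ia}$ with $p_{ia}^2>10\log d$. This changes nothing, except with probability at most $2nh/d^5$. The modified summands are independent and positive semidefinite. Their norms are at most $90n\log d$, and their means are diagonal and at least $(h/4)I$. By (F3), their sum is at least $(h^2/8)I$, except with probability $n\exp(-c\sqrt d/\log d)$. □

### B.3 Structure of the Flow

**Lemma 6** (Flow identities). *Under Assumptions 1 and 2, the following hold with or without the floor.*

*(i) $\frac d{dt}\hat{\mathcal L}(\theta_t)=-2\|\dot\theta_t\|_F^2$ almost everywhere.*

*(ii) $\nu=(U\Omega,V\Omega')$ for some $\Omega,\Omega'\succeq0$ with*
$$\|\Omega\|+\|\Omega'\|\le w/R^2,\qquad\operatorname{tr}\Omega+\operatorname{tr}\Omega'\le dw/\rho.$$
*Moreover, $U_t=g_tU_0H_t$ and $V_t=g_t^{-\top}V_0H'_t$. Here $\dot g=-Gg$, $\dot H=-H\Omega$ and $\dot H'=-H'\Omega'$, all started at the identity.*

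*(iii) $\|S\|_F\le\|M\|_F+2$ at all times.*

*(iv) $N_t\le N_0+2T|y|_n$ within each task. The maximum $N_{\max}$ of $N$ over all $K$ tasks satisfies $\mathbb EN_{\max}\le5KT$. Finally,*
$$\bar{\mathbb E}[J+D]\le-\bar{\mathbb E}\langle z,y\rangle_n+1/K.\tag{9}$$

*Proof.* (i) Wherever $\theta$ is differentiable, both $\dot\theta$ and $-\dot\theta$ are tangent to the constraint set. Hence $\langle\nu,\dot\theta\rangle=0$, and the claim follows from (2).

(ii) The normal cone is trivial unless $\|U\|_p=R$. For $p<\infty$, normal vectors are then $U\Omega$ with $\Omega=\lambda(U^\top U)^{p/2-1}$ and $\lambda\ge0$, where the power is taken on the row space of $U$. For $p=\infty$, they are $U\Omega$ with $\Omega\succeq0$ supported on the top right singular space.

In both cases, $\Omega$ has rank at most $d$ and $\langle U\Omega,U\rangle=R^2\|\Omega\|_q$, where $q$ is conjugate to $p/2$. The inequalities follow from $\|\Omega\|\le\|\Omega\|_q$ and $\operatorname{tr}\Omega\le d^{2/p}\|\Omega\|_q$. The factorization follows from uniqueness for linear differential equations.

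*Effect of the floor.* The floor sends $UU^\top$ to $(1-\mu_k)UU^\top+\mu_kI/d$, and likewise for $V$. It therefore preserves the constraint, multiplies $M$ by $1-\mu_k$, and increases $N$ by at most $2\mu_k$. By (ii) and induction, $U$ always has rank $d$. Hence the floor has the form $U\mapsto UF$, with $F$ symmetric and $F\succeq\sqrt{1-\mu_k}\,I$. Consequently,
$$\log\|F^{-1}\|\le\mu_k,\qquad\sum_k\mu_k\le\sum_k\frac1{4k^2}<\frac12.\tag{10}$$

(iii) We have $\frac d{dt}(U^\top V)=-\Omega U^\top V-U^\top V\Omega'$. Thus $\|U^\top V\|_F^2=\langle UU^\top,VV^\top\rangle$ does not increase during a task. It starts at most $1/4$, and the $k$-th floor adds at most $\mu_k(N+1)=1/(4k^2)$. It therefore stays below 1. Now use $\|S\|_F^2=\|M\|_F^2+4\|U^\top V\|_F^2$.

(iv) Since $e\ell'(e)\ge\ell(e)$,
$$\tfrac12\dot N=-\langle G,M\rangle-w\le-\hat{\mathcal L}-\langle r,y\rangle_n-w.$$
This gives the bound within a task, and $N_{\max}\le2+2T\sum_k|y^{(k)}|_n$. It also gives
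$$J+D\le-\langle z,y\rangle_n+(N_0-N_T)/2.$$
By Assumption 1 and (10), the last term sums to at most 1 over the tasks. □

## C PROOF OF THEOREM 1

The hypothesis $\varepsilon\le1$ implies $d\le n\le d^{3/2}$. Each of $1/K$, $T\beta^2$ and $\sqrt T\beta$ is at most $\varepsilon$.

### C.1 Volume Gained in One Task

Let $g$ be invertible and let $E\subset\mathbb R^d$ have dimension $h$. Write $\mathrm{vol}(g|E)$ for the factor by which $g$ expands $h$-dimensional volume on $E$, and define
$$\phi(g,E)=\log\mathrm{vol}(g|E)+\log\mathrm{vol}(g^{-\top}|E^\perp).$$
Because $g^{-\top}E^\perp=(gE)^\perp$,
$$\phi(g'g,E)=\phi(g',gE)+\phi(g,E).\tag{11}$$

**Lemma 7** (Volume gain). *If $E$ is determined before the task's inputs are drawn, then*
$$\mathbb E_0\,\phi(g_T,E)\ge\frac{d^2}{32n}\,\mathbb E_0|z|_n^2-\frac{16n}d-CT^3d\beta^3.$$

*Proof.* Let $\Pi_t$ project onto $g_tE$, and let $B_t=2\Pi_t-I$. The matrix $B_t$ is orthogonal and traceless. Put $Y=g_tO$, where the columns of $O$ form an orthonormal basis of $E$. Differentiating $\frac12\log\det(Y^\top Y)$, its analogue for $E^\perp$, and $\Pi_t=Y(Y^\top Y)^{-1}Y^\top$ gives
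$$\frac d{dt}\phi(g_t,E)=-\langle B_t,G_t\rangle,\qquad\dot B_t=-(G_t-B_tG_tB_t).$$
With $Z=\int_0^TG_t\,dt=\mathcal G(z)$, it follows that
$$\phi(g_T,E)=-\langle B_0,Z\rangle+\int_0^T\!\!\int_0^t\langle G_s-B_sG_sB_s,G_t\rangle\,ds\,dt.$$

*Freezing the subspace.* Since $d^{1/3}\beta\ge1$, Lemma 4 gives $\|G_t\|_3\le\gamma:=2\Gamma d^{1/3}\beta$. Hence $\|B_s-B_0\|_3\le2s\gamma$. By Hölder's inequality, replacing $B_s$ with $B_0$ changes the integrand by at most $4s\gamma^3$.

The resulting bilinear form is symmetric in $G_s$ and $G_t$. Its double integral is therefore $\frac12\langle Z-B_0ZB_0,Z\rangle=2\|\Pi_0Z\Pi_0^\perp\|_F^2$. Thus
$$\phi(g_T,E)\ge2\|\Pi_0Z\Pi_0^\perp\|_F^2-|\langle B_0,Z\rangle|-T^3\gamma^3.$$

*Taking expectations.* By Lemma 5 and $|z|_n\le T$, the first term has mean at least
$$\frac{d^2}{16n}\mathbb E_0|z|_n^2-CT^2\beta^2.$$
For the second term, $\mathbb E\langle B_0,A(x)\rangle^2=2d$. Cauchy–Schwarz gives
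$$\mathbb E_0|\langle B_0,Z\rangle|\le\sqrt{2d\,\mathbb E_0|z|_n^2}\le\frac{d^2}{32n}\mathbb E_0|z|_n^2+\frac{16n}d.$$
Finally, $\mathbb E\gamma^3\le Cd\beta^3$ and $\beta^2\le d\beta^3$. □

### C.2 Bound on the Integrated Loss

**Proposition 8** (Fast fitting). *$\bar{\mathbb E}[J+D]\le C\varepsilon$.*

*Proof.* Let $g^{(k)}$ be the matrix $g_T$ of task $k$, and let $g=g^{(K)}\cdots g^{(1)}$. Fix a subspace $E_0$ of dimension $h$ and set $E_k=g^{(k)}E_{k-1}$. By (11),
$$\sum_k\phi(g^{(k)},E_{k-1})=\phi(g,E_0).$$

At the end of task $K$, we have $U=gU_{\rm init}H$, where $H$ is the ordered product of the matrices $H_T$ and any floor matrices. Hence $g=UH^{-1}U_{\rm init}^+$, and $\|U_{\rm init}^+\|\le1/\alpha$.

Let $\pi(\cdot)$ be the product of the $h$ largest singular values. It is the operator norm on the $h$-th exterior power, so it is submultiplicative and $\mathrm{vol}(g|E_0)\le\pi(g)$. Within a task, $\frac d{dt}H_t^{-1}=\Omega H_t^{-1}$. The induced generator on the exterior power has norm at most $\operatorname{tr}\Omega$, so $\log\pi(H_T^{-1})\le\int_0^T\operatorname{tr}\Omega\,dt$.

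The same reasoning applies to $V$ and $g^{-\top}$. Lemma 6(ii) and (10) now give
$$\phi(g,E_0)\le h\log\frac{N_{\max}}{\alpha^2}+\frac d\rho\sum_kD^{(k)}+\frac d2.$$
By Jensen's inequality and Lemma 6(iv), the first term has mean at most $Cd\Lambda$. Put $s^2=\bar{\mathbb E}|z|_n^2$. Comparing with Lemma 7 yields
$$s^2\le C\Big(\frac{n^2}{d^3}+T^3\beta+\frac{n\Lambda}{dK}+\frac n{d\rho}\,\bar{\mathbb E}D\Big)\le C(\varepsilon^2+\varepsilon\,\bar{\mathbb E}D).$$
On the other hand, (9) and Assumption 2 give $\bar{\mathbb E}[J+D]\le\sqrt2\,s+\varepsilon$. Therefore $s^2\le C(\varepsilon^2+\varepsilon s)$, so $s\le C\varepsilon$, and the claim follows. □

The training loss is nonincreasing, so $\hat{\mathcal L}(\theta_T)\le J/T$. This proves (3).

Define $\eta=\int_0^T(\|G_t\|+w_t)\,dt$. Since $|r_t|_n^2\le2\hat{\mathcal L}(\theta_t)$, Lemma 4 gives $\eta\le\Gamma(\sqrt{2TJ}+T\beta^2)+D$. Hence
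$$\bar{\mathbb E}\eta\le C\sqrt{T\varepsilon}.\tag{12}$$

### C.3 Weight Motion

For any $t_0>0$, Cauchy–Schwarz, Lemma 6(i) and integration by parts give
$$\delta^2\le\int_0^T\frac{dt}{t+t_0}\int_0^T(t+t_0)\|\dot\theta_t\|_F^2\,dt\le\tfrac12\log(1+T/t_0)\big(J+t_0\hat{\mathcal L}(\theta_0)\big).$$
The inputs are independent of $M_0$, and $\|M_0\|_F\le N_{\max}$. Thus $\bar{\mathbb E}\hat{\mathcal L}(\theta_0)\le CKT$. Taking $t_0=1/(K^2T)$ proves (4).

### C.4 Comparison with the Linearized Flow

Write $\Delta=\theta_t-\theta_0$ and $e=\theta_t-\bar\theta_t$, and let $\bar r_t$ be the loss derivatives along the linearized flow. The network is quadratic in its parameters, so $f_{\theta_t}=\bar f_{\theta_t}+f_\Delta$. Monotonicity of the normal cone gives
$$\frac d{dt}\|e\|_F^2\le-\langle r_t-\bar r_t,\ f_{\theta_t}-\bar f_{\bar\theta_t}-f_\Delta\rangle_n+2\|G_t\|\,\delta\,\|e\|_F,$$
where functions are evaluated on the training inputs.

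Put $a=|r_t-\bar r_t|_n$. By (7), $\langle r_t-\bar r_t,f_{\theta_t}-\bar f_{\bar\theta_t}\rangle_n\ge a^2$. By Lemma 4 and $\|M(\Delta)\|_1\le\delta^2$,
$$\langle r_t-\bar r_t,f_\Delta\rangle_n\le\Gamma(a+2\beta^2)\delta^2.$$
Maximizing over $a$, we obtain
$$\frac d{dt}\|e\|_F^2\le\tfrac14\Gamma^2\delta^4+2\Gamma\beta^2\delta^2+2\|G_t\|\,\delta\,\|e\|_F.$$
Integrating and solving the resulting quadratic inequality gives
$$\sup_t\|e\|_F\le\delta\big(\Gamma\sqrt T\,\delta+\sqrt{2\Gamma T}\,\beta+2\eta\big).$$
Together with (4) and (12), this proves (5).

### C.5 Test Loss

We have $\dot M=-GS-SG-2U\Omega U^\top+2V\Omega'V^\top$. By Lemma 6(ii)–(iii) and $R\ge1$,
$$\|\dot M\|_F\le2(\|G\|+w)(\|M\|_F+2).$$
Grönwall's inequality gives $\|M_t-M_0\|_F\le(e^{2\eta}-1)(\|M_0\|_F+2)$. If $\eta\le1$, then (8) implies $\mathcal L(M_t)\ge(1-C\eta)\mathcal L(M_0)-C\eta$. Since $\mathcal L\ge0$, after enlarging $C$ we have, for every value of $\eta$,
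$$\inf_t\mathcal L(M_t)\ge\min\{\mathcal L(M_0),3\}-C\eta.$$

Let $\mathcal L_+$ and $\mathcal L_-$ be the test losses for the teachers $M^\star$ and $-M^\star$. Since $\ell$ is even and convex, $\mathcal L_+(M_0)+\mathcal L_-(M_0)\ge2\mathcal L(0)$. This remains true when both terms are truncated at 3, because $2\mathcal L(0)\le2\sqrt2<3$.

The matrix $M_0$ is determined by the earlier tasks. Sign symmetry therefore gives $\bar{\mathbb E}\min\{\mathcal L(M_0),3\}\ge\bar{\mathbb E}\mathcal L(0)$. With (12), this proves (6) and completes the proof of Theorem 1. □

## D PROOF OF THEOREM 2

For each task, let $b=1+\|M_0\|_F$, and let $\bar b=\bar{\mathbb E}b$. This is finite by Lemma 6(iv). The first task has $b\le2$, and the floor does not increase $\|M\|_F$. Applying (8) at the end of each preceding task gives
$$\bar b\le C\big(1+\bar{\mathbb E}\mathcal L(\theta_T)\big).\tag{13}$$
Jensen's inequality and hypercontractivity give $\mathbb E_0\hat{\mathcal L}(\theta_0)^4\le Cb^4$.

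### D.1 The Generalization Gap

**Lemma 9** (Gap). *$\bar{\mathbb E}|\mathcal L(\theta_T)-\hat{\mathcal L}(\theta_T)|\le C\bar b\,T\sqrt{n_\star/n}$.*

*Proof.* At the start of a task, independence gives $\mathbb E_0|(\mathcal L-\hat{\mathcal L})(M_0)|\le Cb/\sqrt n$. Define
$$\Psi(u)=\sup_{\|M-M_0\|_1\le u}\big|(\mathcal L-\hat{\mathcal L})(M)-(\mathcal L-\hat{\mathcal L})(M_0)\big|.$$
Symmetrization, (F4) and (F1) give $\mathbb E_0\Psi(u)^2\le Cu^2\,\mathbb E\|\mathcal G(\epsilon)\|^2\le Cu^2\beta^2$.

By Lemma 6(i), $\delta^2\le T\hat{\mathcal L}(\theta_0)/2$. Put $Y=\max\{1,\hat{\mathcal L}(\theta_0)/b\}$ and $u_0=2\sqrt{N_0Tb}+Tb$. Then
$$\|M_T-M_0\|_1\le2\sqrt{N_0}\,\delta+\delta^2\le Yu_0.$$
Since $\mathbb E_0Y^4\le C$, splitting $Y$ dyadically gives
$$\mathbb E_0\Psi(Yu_0)\le\sum_{j\ge0}\big(\mathbb E_0\Psi(2^{j+1}u_0)^2\big)^{1/2}\,\mathbb P_0(Y\ge2^j)^{1/2}\le C\beta u_0.$$
The average gap is therefore at most $C\beta\big(\sqrt{T\bar b\,\bar{\mathbb E}N_0}+T\bar b\big)$.

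We have $N_0\le N_{\max}$ and $N_0\le2\rho$. Lemma 6(iii) also gives $N_0=\operatorname{tr}S_0\le2\sqrt d\,b$. Together, these imply $\bar{\mathbb E}N_0\le5T\bar b\,n_\star/d$. The claim follows, since $n_\star\ge d$. □

### D.2 The Training Loss

If $G_t$ stayed large and nearly constant, the weights would grow exponentially. The next lemma makes this quantitative. Let $\kappa=\sup_{s,t\le T}\|g_sg_t^{-1}\|$.

**Lemma 10** (Small average gradient). *For $1\le\tau\le T$,*
$$\frac1T\int_0^T\|G_t\|\,dt\le\frac{\log(2\kappa)}\tau+C\Gamma^3\Big(\tau^2\sqrt{\frac{1+\hat{\mathcal L}(\theta_0)}T}+\tau\beta^2\Big).$$

*Proof. The gradient varies slowly.* Let $\Delta=\theta_s-\theta_t$. Use (7), expand $M_s-M_t$, and apply monotonicity of the normal cone. For almost all $s,t$, this gives
$$\begin{aligned}|r_s-r_t|_n^2&\le\langle G_s-G_t,M_s-M_t\rangle\\&=\langle\nabla\hat{\mathcal L}(\theta_s)-\nabla\hat{\mathcal L}(\theta_t),\Delta\rangle-\langle G_s+G_t,M(\Delta)\rangle\\&\le2(\|\dot\theta_s\|_F+\|\dot\theta_t\|_F)\|\Delta\|_F+4\Gamma\|\Delta\|_F^2.\end{aligned}$$
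Take $s=t+u$ with $0\le u\le\tau$. Lemma 6(i) gives $\int_0^T\|\dot\theta_t\|_F^2\,dt\le\hat{\mathcal L}(\theta_0)/2$, and hence $\int_0^{T-\tau}\|\Delta\|_F^2\,dt\le\tau^2\hat{\mathcal L}(\theta_0)/2$. Therefore
$$\int_0^{T-\tau}|r_{t+u}-r_t|_n^2\,dt\le C\Gamma\tau^2\hat{\mathcal L}(\theta_0).$$
Define $\omega(t)=\int_0^\tau\|G_{t+u}-G_t\|\,du$. Lemma 4 and Cauchy–Schwarz yield
$$\frac1T\int_0^{T-\tau}\omega(t)\,dt\le C\Gamma^2\Big(\tau^2\sqrt{\hat{\mathcal L}(\theta_0)/T}+\tau\beta^2\Big).\tag{14}$$

*A slowly varying gradient is small.* Suppose that $\omega(t)\le1/3$. Iterating Duhamel's formula gives
$$\|g_{t+\tau}g_t^{-1}-e^{-\tau G_t}\|\le e^{\tau\|G_t\|}(e^{\omega(t)}-1)\le\tfrac12e^{\tau\|G_t\|}.$$
The same bound holds for the distance from $(g_{t+\tau}g_t^{-1})^{-\top}$ to $e^{\tau G_t}$. One of $e^{\pm\tau G_t}$ has norm $e^{\tau\|G_t\|}$, so $\|G_t\|\le\log(2\kappa)/\tau$.

At all other times we use $\|G_t\|\le2\Gamma$. By Markov's inequality, their fraction of $[0,T]$ is at most $\tau/T$ plus three times the bound in (14). □

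### D.3 Completing the Proof

Let $a=\min\{\sigma_d(U_0),\sigma_d(V_0)\}$. The factorization in Lemma 6(ii) gives
$$\log\kappa\le\log\frac{\sup_{t\le T}N_t}{a^2}+\frac D{R^2}.$$

*Case (a).* Here $D=0$ and $U^\top V$ is conserved. Thus $\alpha^2\le\sigma_d(U_0^\top V_0)\le a\sqrt{N_0}$. Also, $\sup_tN_t\le2\sqrt d\,b+2T|y|_n$. By Jensen's inequality,
$$\mathbb E_0\log\kappa\le2\log\frac{2\sqrt d\,b+3T}{\alpha^2}\le Cb\log(dT/\alpha).$$

*Case (b).* The floor gives $a^2\ge\min\{\alpha^2,\,1/(4dK^2(1+N_{\max}))\}$. By (9), $\bar{\mathbb E}D\le CT\le CR^2$. Jensen's inequality and Lemma 6(iv) then give $\bar{\mathbb E}\log\kappa\le C\Lambda$.

In both cases $\bar{\mathbb E}\log(2\kappa)\le C\Lambda\bar b$, and in case (a) the smaller value of $\Lambda$ may be used.

Under Assumption 3, $|\langle z,y\rangle_n|=|\int_0^T\langle G_t,M^\star\rangle\,dt|\le\int_0^T\|G_t\|\,dt$. Take $\tau=(\Lambda^2T)^{1/6}$, which lies in $[1,T]$ when $\zeta\le1$. Then (9) and Lemma 10 give
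$$\bar{\mathbb E}\hat{\mathcal L}(\theta_T)\le\frac{\bar{\mathbb E}J}T\le C\bar b\Big(\frac\Lambda\tau+\frac{\tau^2}{\sqrt T}+\tau\beta^2\Big)+\frac1T\le C\bar b\,\zeta.$$
Adding Lemma 9 and using (13), we obtain
$$\bar{\mathbb E}\mathcal L(\theta_T)\le C\zeta\big(1+\bar{\mathbb E}\mathcal L(\theta_T)\big).$$
The left side is finite by Lemma 6(iv). For $\zeta\le1/(2C)$, rearranging gives $\bar{\mathbb E}\mathcal L(\theta_T)\le2C\zeta$, which completes the proof of Theorem 2. □
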